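\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Computing Walrasian Equilibria from Signs:\\ Exponential Query Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paes Leme and Wong showed that Walrasian prices for $n$ goods, whenever they exist, can be computed from polynomially many observations of the aggregate demand. We show that their result cannot be extended to algorithms that observe only \emph{which} goods are over- or under-demanded. Randomized algorithms then need $2^{\Omega(n)}$ queries, already for unit supply and three submodular buyers who have values $O(n^2)$ and break ties lexicographically.

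Our main result is that the difficulty persists with divisible goods and no ties. Suppose the market potential is smooth and convex, with condition number $\kappa\ge n^{Cn}$ on a unit cube containing the equilibrium. For $1/\kappa\le\epsilon\le 1/32$, locating the equilibrium within $\epsilon$ takes at least $(c\log\kappa/n)^{n-1}\log(1/\epsilon)$ sign queries, where $c,C>0$ are absolute constants. In this range, nested bisection is therefore an optimal way to minimize a convex function from the signs of its partial derivatives, up to a factor depending only on $n$.

In contrast, for unit supply and integer gross substitute valuations with a unique optimal allocation, $\widetilde O(n^2)$ sign queries suffice if computation between queries is free.
\end{abstract}

\section{Introduction}

\subsection{What a seller can see}

A shop that runs out of bread learns that its price was too low. It does not learn how many customers walked past the empty shelf. The oldest account of how markets reach equilibrium, Walras' t\^atonnement, asks for no more than this: raise the price of what is scarce and lower the price of what is left over. The process of Kelso and Crawford \cite{KC82} works in this spirit for indivisible goods. Its weakness is speed, since the number of rounds grows linearly with the magnitude of the valuations.

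Paes Leme and Wong \cite{PLW} showed that aggregate information is compatible with speed. For arbitrary valuations, they compute Walrasian prices, whenever these exist, from $\widetilde O(n^2)$ observations of the total demand. Their stated aim is to reach equilibrium with as little information as possible, and they motivate their oracle by a market's knowledge of its shortages and surpluses. Their algorithm, however, uses the \emph{size} of each shortage and surplus. Can one have both the speed of their algorithm and the modest input of t\^atonnement?

With one unit of each good and two buyers the answer is yes, because every excess demand is $-1$, $0$ or $1$. With three buyers, the only information lost is whether two or three of them want a good. This loss is already fatal.

\begin{theorem*}[informal]
With $n$ goods in unit supply and three monotone submodular buyers who break ties lexicographically, finding Walrasian prices from the signs of the excess demand takes $2^{\Omega(n)}$ queries. This holds for randomized algorithms, for values of size $O(n^2)$, and when a whole cube of prices clears the market without ties.
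\end{theorem*}

\subsection{From lumpy to smooth demand}

In that example several buyers change their minds at the same price, so a good jumps from unsold to over-demanded. One may hope that signs are more useful when demand moves continuously. Binary search then locates, to any precision, the surface on which a given good clears. If demand is linear these surfaces are hyperplanes, and we can learn and intersect them. In general they might still betray the missing magnitudes through their slopes and the gaps between them.

Our main theorem shows that they need not. It concerns divisible goods, where the excess supply is the gradient of a convex potential. We write $\kappa$ for the condition number of the potential on a unit cube of prices that contains the equilibrium.

\begin{theorem*}[informal]
For $\kappa\ge n^{Cn}$ and $1/\kappa\le\epsilon\le1/32$, the randomized complexity of locating the equilibrium of a smooth market within $\epsilon$ from signs lies between
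\[
\Big(\frac{c\log\kappa}{n}\Big)^{n-1}\log\frac1\epsilon
\qquad\text{and}\qquad
\big(Cn^2\log\kappa\big)^{n-1}\log\frac1\epsilon .
\]
\end{theorem*}

With magnitudes, cutting plane methods need only $O(n\log(n\kappa/\epsilon))$ queries. Without them, every additional good costs another factor of $\log\kappa$. Already for $\log\kappa=\Theta(n\log n)$, constant accuracy takes $(\log n)^{\Omega(n)}$ queries. In terms of $\kappa$ this is at least $\kappa^{\Omega(1/\log\log\kappa)}$, so the pseudo-polynomial behavior of t\^atonnement is close to unavoidable.

There is one classical setting in which signs are enough.

\begin{theorem*}[informal]
With unit supply, integer gross substitute valuations and a unique optimal allocation, Walrasian prices can be found with $\widetilde O(n^2)$ sign queries and unrestricted computation.
\end{theorem*}

This guarantee is fragile. The hard markets of the first theorem arise from gross substitute markets by raising just two values by one.

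\subsection{Our lower bounds and techniques}

\paragraph{Three buyers (Section \ref{sec:three}).}
Two nearly identical buyers demand everything that the third one demands, so the third never affects a sign. She nevertheless determines the equilibrium. A small bonus on one bundle lets each of the first two step aside for her, but only at prices that already encode her valuation.

\paragraph{Smooth markets (Section \ref{sec:smooth}).}
We start from a convex function with creases along $n$ random hypersurfaces, which we call levels and which meet at the equilibrium. We replace its value at $p$ by its minimum over a small cube around $p$, and then mollify. The signs of the new gradient depend only on \emph{where in the cube} that minimum is attained. We orient the levels along the rows of a Vandermonde matrix, which turns the inner minimization into a moment problem whose solution depends only on the levels up to the first one that the cube misses. Later levels affect the magnitudes and have exactly no effect on the signs. Finally, the levels bend at widely separated scales, so that each step of a binary search for one level requires finding the earlier ones anew.

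\paragraph{Gross substitutes (Section \ref{sec:gs}).}
Here a single over-demanded good excludes one of $n+1$ cones around the query, and a suitable query gives all these cones the same share of the remaining volume.

\subsection{Comparison to related work}

\paragraph{Limits of price adjustment.}
Saari and Simon \cite{SS78} studied how much local information a convergent price mechanism needs. Exponential lower bounds for price adjustment \cite{PY10} rest on the hardness of Brouwer fixed points \cite{HPV89}, and concern economies that are hard even when magnitudes are observed. Ben-Zwi and Newman \cite{BN23} rule out a class of ascending auctions for submodular buyers. Our markets are quasi-linear and are easy when magnitudes are observed, and our algorithms may move prices arbitrarily. Hiding a bonus on one bundle is a standard device in query lower bounds; see, for example, \cite{BDO12}.

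\paragraph{Convex minimization with coarse feedback.}
Basu, Kerger and Molinaro \cite{BKM25} prove lower bounds, quadratic in the number of continuous variables, for oracles that return one bit of first-order information. Those oracles let an algorithm recover a gradient direction bit by bit. The oracle studied here, which returns the signs of the partial derivatives, is considered by Anikin, Gornov, Zarodnyuk and Gasnikov \cite{AGZG26}. They analyze when halving a box according to these signs succeeds, and prove a deterministic $\Omega(\log(1/\epsilon))$ lower bound. We know of no earlier superpolynomial lower bound for smooth strongly convex functions in this model.

\paragraph{Nested search.}
Forcing independent inner binary searches is the idea behind the $\Omega(\log^2N)$ bound for two-dimensional Tarski fixed points \cite{EPRY20}, and a similar level-by-level structure appears in \cite{FGMS20}. Our task is to realize such a structure in all dimensions with a convex function. Infimal convolution was used to smooth hard instances by Guzm\'an and Nemirovski \cite{GN15}. The alternating vectors of Lemma \ref{lem:extremal} are a discrete form of the extremal solutions of the Markov moment problem \cite{KS66}. Section \ref{sec:gs} adapts the idea of Chen, Li and Yannakakis \cite{CLY24} of cutting a non-convex set of candidates with cones at a balanced point.

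\subsection{Conclusion and Discussion}

The algorithm of \cite{PLW} dispenses with individual demands and with the values of the potential. Our results show that it cannot also dispense with the magnitudes of the excess demand.

Three questions remain. Our bound for indivisible goods uses ties, and we do not know whether it survives a generic perturbation of the valuations. Our two bounds for smooth markets differ by a factor $n^{O(n)}$. Finally, we do not know how to run the algorithm for gross substitutes in polynomial time.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $p(S)=\sum_{j\in S}p_j$. The sign of zero is zero, and $\log$ is to base two. For a polynomial $Z$, we write $Z_k$ for the coefficient of $t^k$ and $\norm Z_1=\sum_k|Z_k|$. Constants hidden in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms of $n$ and of the values and supplies.

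\subsection{Markets and equilibria}

A \emph{unit-supply market} has goods $[n]$ and $m\ge2$ buyers with valuations $v_i:2^{[n]}\to\Z$, $v_i(\varnothing)=0$. The demand set $D(v,p)$ consists of the bundles maximizing $v(S)-p(S)$. Prices $p$ are \emph{Walrasian} if some partition $(T_1,\dots,T_m)$ of the goods has $T_i\in D(v_i,p)$ for all $i$. They are \emph{robust} if moreover $D(v_i,p)=\{T_i\}$. By the welfare theorems \cite[Lemma 2.3]{PLW}, a partition that works for one Walrasian price vector works for all of them.

For divisible goods with supply $s$, the market potential is $f(p)=p\cdot s+\sum_i\sup_{z\ge0}(v_i(z)-p\cdot z)$. It is convex, and where it is differentiable the aggregate demand is $d(p)=s-\nabla f(p)$.

\begin{definition}[Smooth market]
A market is \emph{$\kappa$-smooth} if its potential $f:\R^n\to\R$ is $C^\infty$ with bounded gradient, $I\preceq\nabla^2f\preceq\kappa I$ on $[0,1]^n$, and $\nabla f(p^*)=0$ for some $p^*\in[0,1]^n$.
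\end{definition}

Every convex $f$ with these properties is a potential. Indeed, take $s_j\ge\sup|\partial_jf|$ and one representative buyer with the concave valuation $v(z)=\inf_p(f(p)+p\cdot(z-s))\in\R\cup\{-\infty\}$, and apply Fenchel duality. So we may construct $f$ directly.

\subsection{Oracles}

\begin{definition}[Sign oracle]
Given any $p\in\R^n$, the sign oracle returns $(\sgn(d_j(p)-s_j))_{j\in[n]}$, where $d(p)$ is the sum of one demanded bundle per buyer.
\end{definition}

As in \cite{PLW}, an algorithm has no control over ties. In Section \ref{sec:three} they are broken \emph{lexicographically}: each buyer takes the demanded bundle minimizing $\sum_{j\in S}2^j$. A randomized algorithm solves a problem if it succeeds on every instance with probability at least $1/2$, and we count its queries in the worst case. To prove a lower bound, it suffices to analyze deterministic algorithms on a random instance.

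\section{Three Submodular Buyers Need $2^{\Omega(n)}$ Sign Queries}\label{sec:three}

\begin{theorem}\label{thm:three}
For every multiple $n$ of $12$ there is a family of unit-supply markets with three monotone submodular buyers and values at most $26n^2$, such that:
\begin{enumerate}
\item in each market, the robust prices contain a cube of side $1/(2n)$ inside $[0,35n]^n$;
\item under lexicographic tie-breaking, an algorithm making $T$ sign queries finds Walrasian prices for a uniformly random market of the family with probability at most $(T+1)2^{-n/12}$.
\end{enumerate}
\end{theorem}

\paragraph{The markets.}
Split the goods into blocks $B_1,\dots,B_{n/12}$ of size $12$, and let
\[
g(S)=\sum_b\ \sum_{i=1}^{|S\cap B_b|}4n(13-i)\ -\ \binom{|S|}{2}.
\]
When a good is added to a bundle as the $i$-th from its block, its marginal value lies in
\begin{equation}\label{eq:marginal}
\big(4n(13-i)-n,\ \ 4n(13-i)\big].
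\end{equation}
There is one market for each set $A$ of blocks. Fix a partition $(T_1,T_2,T_3)$ that splits the blocks in $A$ as $4+4+4$ and the other blocks as $6+6+0$. Define
\[
v_i(S)=g(S)+\mathbf 1[S=T_i]\quad(i=1,2),\qquad
v_3(S)=35n\sum_{b\in A}\min\{|S\cap B_b|,4\}.
\]
The marginal values of $g$ exceed $3n$ and drop by at least one whenever another good is added. Hence $v_1$ and $v_2$ are monotone and submodular, as is $v_3$. The functions $g$ and $v_3$ are laminar concave, and so are gross substitutes \cite{Mur03}.

\begin{lemma}\label{lem:robust}
Let $\bar p$ equal $34n$ on the blocks in $A$ and $26n$ elsewhere. Every $p$ within $\ell_\infty$-distance $1/(4n)$ of $\bar p-\frac1n\mathbf 1_{T_3}$ is robust, with partition $(T_1,T_2,T_3)$.
\end{lemma}

\begin{proof}
At prices $\bar p$, consider the number of goods taken from each block, with target $4$ in $A$ and $6$ elsewhere. Each unit of deviation from the target loses at least $2n$ in the blockwise part of $g(S)-\bar p(S)$, and changes $\binom{|S|}2$ by less than $n$. So $T_1,T_2\in D(g,\bar p)$. With the bonus, buyer $i\in\{1,2\}$ prefers $T_i$ to every other bundle by at least one. She still strictly prefers it at $p$, because $\norm{p-\bar p}_1\le\frac13+\frac14<1$.

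For buyer $3$, all prices are positive. In each block of $A$, her four goods are strictly the cheapest and cost less than $35n$ each. So she demands only $T_3$.
\end{proof}

Let $A(p)$ be the set of blocks whose fifth smallest price exceeds $30n$. Let $S(p)$ be the lexicographic choice from $D(g,p)$. Neither depends on $A$.

\begin{lemma}\label{lem:blind}
If $A(p)\ne A$, then $p$ is not Walrasian, and the oracle answers $+1$ on $S(p)$ and $-1$ elsewhere.
\end{lemma}

\begin{proof}
Suppose $T_i\in D(v_i,p)$ for some $i\in\{1,2\}$. Then no change to $T_i$ raises $g(S)-p(S)$ by more than one. If $b\in A$, one of the five cheapest goods of $B_b$ is outside $T_i$. Its marginal value exceeds $31n$ by \eqref{eq:marginal}, so its price exceeds $31n-1$ and $b\in A(p)$. If $b\notin A$, the most expensive of the six goods in $T_i\cap B_b$ has price at most $28n+1$, so $b\notin A(p)$. Thus $A(p)=A$.

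So if $A(p)\neq A$, neither $T_1$ nor $T_2$ is demanded by its owner. By Lemma \ref{lem:robust} and the welfare theorems, $p$ is not Walrasian. Also $D(v_1,p)=D(v_2,p)=D(g,p)$, so both buyers choose $S(p)$.

It remains to show that buyer $3$ chooses a subset of $S(p)$. Order each block by price and then by index. Since $g$ and $v_3$ are symmetric within blocks, every buyer takes an initial segment of each block. Suppose buyer $3$ takes the first good that $S(p)$ omits from some block. Then either its price is at most $0$, or it is among the first four and its price is at most $35n$. In both cases \eqref{eq:marginal} shows that adding it to $S(p)$ is strictly profitable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Part 1 is Lemma \ref{lem:robust}. For part 2, run a deterministic algorithm against the answers described in Lemma \ref{lem:blind}. This produces at most $T$ queries and one output, none of which depends on $A$. Unless $A=A(p)$ for one of these vectors, the run is the true run on market $A$ and its output is wrong.
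\end{proof}

\section{Smooth Markets Need $(\Omega(\log\kappa/n))^{n-1}\log(1/\epsilon)$ Sign Queries}\label{sec:smooth}

\begin{theorem}\label{thm:smooth}
There are constants $c,C>0$ such that the following holds for all $n\ge2$, $\kappa\ge n^{Cn}$ and $1/\kappa\le\epsilon\le1/32$. Consider the problem of finding $p$ with $\norm{p-p^*}_\infty\le\epsilon$ in a $\kappa$-smooth market.
\begin{enumerate}
\item Every randomized algorithm needs at least $(c\log\kappa/n)^{n-1}\log(1/\epsilon)$ sign queries.
\item A deterministic algorithm needs at most $(Cn^2\log\kappa)^{n-1}\log(1/\epsilon)$ sign queries.
\end{enumerate}
\end{theorem}

Part 2 is the folklore nested bisection, which we analyze in the appendix. This section proves part 1.

\paragraph{An obstacle.}
Lower bounds for convex minimization usually hide information by making different instances coincide near the queries. That would hide it from the gradient too, so it cannot give more than a polynomial bound. We need instances whose gradients differ while their signs agree. The agreement should be exact, because binary search detects even an exponentially small displacement of a surface $\{\partial_jf=0\}$.

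\subsection{Prices as moments}

Fix the nodes $t_j=j/(16n^3)$ for $j\in[n]$. They lie in $[0,\delta]$, where $\delta=1/(16n^2)$. We use the coordinates $x=Vp$ given by
\[
x_k=\sum_{j=1}^n t_j^k\,p_j,\qquad k=0,\dots,n-1.
\]
If a function has gradient $(g_0,\dots,g_{n-1})$ with respect to $x$, then its derivative with respect to $p_j$ is the value at $t_j$ of the polynomial $\sum_kg_kt^k$.

For $J\subseteq[n]$ let $\Pi_J(t)=\prod_{j\in J}(t-t_j)$. Then
\begin{equation}\label{eq:pi}
\norm{\Pi_J-t^{|J|}}_1\le(1+\delta)^n-1\le\frac1{8n}.
\end{equation}
The $j$-th Lagrange polynomial of the nodes is $\gamma_j\Pi_{[n]\setminus\{j\}}$ for some scalar $\gamma_j$, and its coefficients form the $j$-th row of $V^{-1}$. Put $\Gamma=\max_j|\gamma_j|$. Then $1\le\Gamma\le(16n^3)^n$, and all entries of $V^{-1}$ are at most $\Gamma$ in absolute value.

\begin{definition}[Valley]
A \emph{valley} consists of $C^\infty$ functions $\mu,\theta_0,\dots,\theta_{n-1}$ of $x$, where $\theta_k$ depends only on $x_{k+1},\dots,x_{n-1}$, such that:
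\begin{enumerate}
\item[(V1)] $|\partial_l\mu|\le1/8$ and $|\partial_l\theta_k|\le1/(8n)$ for all $k,l$;
\item[(V2)] $\frac12\mu-\sum_k\lambda_k\theta_k$ is convex for all $\lambda\in[-1,1]^n$.
\end{enumerate}
\end{definition}

We call the hypersurface $\{x_k=\theta_k(x)\}$ \emph{level $k$}. The equations of the levels are triangular, so exactly one price vector $p^*$ lies on all of them. The \emph{label} of any other price vector $q$ is the pair $(k,\tau)$, where $k$ is the first level not containing $x=Vq$ and $\tau=\sgn(x_k-\theta_k(x))$. The label of $p^*$ is $(n,+1)$.

Given a valley, define
\[
F(x)=\mu(x)+\sum_k|x_k-\theta_k(x)|
=\max_{\lambda\in\{\pm1\}^n}\Big[\mu(x)+\sum_k\lambda_k(x_k-\theta_k(x))\Big].
\]
By (V2), both $\mu$ and $F-\mu/2$ are convex. The subgradients of $F$ at $x$ are the vectors
\begin{equation}\label{eq:sub}
\lambda+\nabla\mu(x)-\sum_k\lambda_k\nabla\theta_k(x),
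\end{equation}
where $\lambda\in[-1,1]^n$ is \emph{admissible}, meaning that $\lambda_k=\sgn(x_k-\theta_k(x))$ whenever this sign is nonzero. Their entries are at most $5/4$ in absolute value. So $p\mapsto F(Vp)$ is $2$-Lipschitz in the $\ell_1$ norm.

\subsection{A potential whose signs reveal only labels}

Let $\alpha=1/(8n\Gamma)$ and
\begin{equation}\label{eq:G}
G(p)=\min_{u\in[-1,1]^n}\Big[F(V(p-u))+\frac\alpha2\norm u_2^2\Big].
\end{equation}
The function $G$ is convex and $2$-Lipschitz in $\ell_1$. The minimizer is unique, and we denote it by $u(p)$. The next lemma is the core of the construction: it describes $u(p)$ using labels alone.

Say that $u\in[-1,1]^n$ is \emph{$(k,\tau)$-alternating} if there is a set $J\subseteq[n]$ of size $k$ such that
\[
u_j=\tau\cdot\sgn\Pi_J(t_j)\qquad\text{for all }j\notin J.
\]
For $k=n$ the condition is empty.

\begin{lemma}\label{lem:extremal}
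Let $u\in[-1,1]^n$, and let $(k,\tau)$ be the label of $p-u$. Then $u=u(p)$ if and only if $u$ is $(k,\tau)$-alternating.
\end{lemma}

\begin{proof}
Let $N(1)=[0,\infty)$, $N(-1)=(-\infty,0]$, and $N(w)=\{0\}$ for $|w|<1$. For admissible $\lambda$ at $x=V(p-u)$, take the polynomial with coefficients \eqref{eq:sub}, and subtract the polynomial of degree less than $n$ with values $\alpha u_j$ at the nodes. Call the result $Z^\lambda$. The optimality condition for \eqref{eq:G} says that $u=u(p)$ if and only if some admissible $\lambda$ satisfies
\begin{equation}\label{eq:kkt}
Z^\lambda(t_j)\in N(u_j)\qquad\text{for all }j.
\end{equation}
The subtracted polynomial has coefficients of size at most $n\Gamma\alpha=1/8$. Together with (V1), this gives
\[
Z^\lambda_l=\lambda_l+\eta_l(\lambda),\qquad|\eta_l(\lambda)|\le3/8,
\]
where $\eta$ is affine in $\lambda$.

If $k=n$, every $\lambda\in[-1,1]^n$ is admissible. By Brouwer's theorem, $\lambda=-\eta(\lambda)$ has a solution. Then $Z^\lambda=0$ and \eqref{eq:kkt} holds, as required.

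Now let $k<n$. Every admissible $\lambda$ has $\lambda_k=\tau$. Since $\binom lk\le n^{l-k}$, for all $t\in[0,\delta]$ we have
\[
\tau\cdot\frac{(Z^\lambda)^{(k)}(t)}{k!}\ \ge\ \frac58-2\sum_{i\ge1}(n\delta)^i\ >\ 0.
\]
Suppose $\deg Y<k$ and $Z^\lambda+Y$ vanishes at the nodes of a $k$-set $J$. The remainder formula for interpolation gives $(Z^\lambda+Y)(t_j)=\Pi_J(t_j)\,(Z^\lambda)^{(k)}(t)/k!$ for some $t\in[0,\delta]$. Hence
\begin{equation}\label{eq:alt}
\sgn(Z^\lambda+Y)(t_j)=\tau\cdot\sgn\Pi_J(t_j)\qquad\text{for all }j.
\end{equation}

\emph{Only if.} Let $\lambda$ satisfy \eqref{eq:kkt}. Consider the polynomials $Y$ of degree less than $k$ with $(Z^\lambda+Y)(t_j)\in N(u_j)$ for all $j$. They form a nonempty polyhedron in $\R^k$. It contains no line, because a nonzero $Y$ cannot vanish at all nodes. At a vertex, $Z^\lambda+Y$ vanishes on some $k$-set $J$. For $j\notin J$ its value is nonzero by \eqref{eq:alt} and lies in $N(u_j)$. So $u_j=\tau\sgn\Pi_J(t_j)$.

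\emph{If.} Let $J$ witness that $u$ is alternating. By \eqref{eq:alt} with $Y=0$, it is enough to find an admissible $\lambda$ for which $\Pi_J$ divides $Z^\lambda$. This is trivial for $k=0$. Otherwise, fix admissible values of $\lambda_k,\dots,\lambda_{n-1}$. The first $k$ multipliers are free in $[-1,1]$, and divisibility means
\begin{equation}\label{eq:fix}
\lamb_l=-\eta_l(\lambda)-\Big(\sum_{i\ge k}Z^\lambda_i\,(t^i\bmod\Pi_J)\Big)_l,\qquad l=0,\dots,k-1.
\end{equation}
We claim that $\norm{t^i\bmod\Pi_J}_1\le1/(8n)$ for all $i\ge k$. For $i=k$ this is \eqref{eq:pi}. If $\deg Y<k$, then $tY\bmod\Pi_J$ is obtained from $tY$ by replacing $t^k$ with $t^k-\Pi_J$, which does not increase the norm. The claim follows by induction. So the right side of \eqref{eq:fix} is at most $\frac38+2n\cdot\frac1{8n}<1$ in absolute value, and Brouwer's theorem gives a solution.
\end{proof}

We now smooth $G$ without disturbing this property. Let $W\in[-1,1]^n$ have independent coordinates with a fixed even $C^\infty$ density. Put $\sigma=\alpha/(16n)$ and
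\[
f(p)=\E\,G(p+\sigma W).
\]

\begin{lemma}\label{lem:smooth}
The function $f$ is convex and $C^\infty$, with $|\partial_jf|\le2$ and $\nabla^2f\preceq O(n/\sigma)I$. Moreover:
\begin{enumerate}
\item the signs of $\nabla f(p)$ are determined by the labels of the points of $p+[-2,2]^n$, by a rule that does not depend on the valley;
\item $\nabla f(p^*)=0$;
\item if $p\mapsto\mu(Vp)$ is $\nu$-strongly convex on $[-R-2,R+2]^n$, then $\nabla^2f\succeq\frac14\min\{\nu,\alpha\}I$ on $[-R,R]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence lists standard properties of mollification. For the Hessian bound, put one derivative on $G$ and one on the density.

Write $u=u(p)$. For every $u'\in[-1,1]^n$, definition \eqref{eq:G} gives
\[
G(p+u'-u)\le G(p)+\tfrac\alpha2\big(\norm{u'}_2^2-\norm u_2^2\big).
\]
So wherever $G$ is differentiable, $\partial_jG(p)\in\alpha u_j+N(u_j)$. In particular $\partial_jG$ has the sign of $u_j$, and it equals $\alpha u_j$ when $|u_j|<1$.

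Let $\Phi_p(u)$ be the objective in \eqref{eq:G}, and let $u'=u(p')$. Strong convexity in $u$ and the Lipschitz bound give
\[
\alpha\norm{u-u'}_2^2\le\Phi_p(u')-\Phi_p(u)+\Phi_{p'}(u)-\Phi_{p'}(u')\le4\norm{p-p'}_1.
\]
Thus $u_j$ varies by at most $\sqrt{8n\sigma/\alpha}<1$ on $p+[-\sigma,\sigma]^n$, and it is continuous. Either it has a constant nonzero sign on this cube, or it vanishes somewhere and $|u_j|<1$ throughout. In both cases
\begin{equation}\label{eq:signs}
\sgn\partial_jf(p)=\sgn\E\,u_j(p+\sigma W).
\end{equation}
Part 1 now follows from Lemma \ref{lem:extremal}. The same lemma gives $u(p^*+\sigma W)=\sigma W$, so \eqref{eq:signs} implies part 2.

For part 3, $F\circ V$ is $(\nu/2)$-strongly convex on $[-R-2,R+2]^n$. Take $p,p'\in[-R-1,R+1]^n$ with optimal decompositions $p=q+u$ and $p'=q'+u'$. Convex combinations of these decompositions are feasible in \eqref{eq:G}, and
\[
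\tfrac\nu2\norm{q-q'}_2^2+\alpha\norm{u-u'}_2^2\ge\tfrac14\min\{\nu,\alpha\}\norm{p-p'}_2^2.
\]
So $G$ is strongly convex with the claimed modulus on $[-R-1,R+1]^n$. Averaging preserves this on $[-R,R]^n$.
\end{proof}

\subsection{A random valley}

Fix an integer $r\ge1$. It will be the number of bisection steps needed to find a level. Let $\beta=c_0n^{-5}$ for a small absolute constant $c_0>0$, and set
\[
\Lambda=\frac{400\,n\,r^2\,2^r}{\beta},\qquad L_k=\Lambda^{k+1}.
\]
Fix a $C^\infty$ function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=t$ for $|t|\le1$ and $\chi'(t)=0$ for $|t|\ge2$. We describe the levels in the rescaled and truncated coordinates
\[
y_l=L_l\,\chi(x_l/L_l^2),
\]
and we write $\norm y_{(k)}=\max_{l\ge k}|y_l|$.

\paragraph{Cells.}
For $k\le n-2$, take $n$ grids of side $L_k$ in the coordinates $y_{k+1},\dots,y_{n-1}$, the $i$-th shifted by $iL_k/n$ in every coordinate. A \emph{$k$-cell} is an open cube of one of these grids, with $y_0,\dots,y_k$ unrestricted. Every point lies in at most $n$ $k$-cells.

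For each cell $K$, let $\varphi_K$ be a product of one-dimensional $C^\infty$ bumps with values in $[0,1]$. It vanishes outside $K$ and equals $1$ at points of $K$ at distance at least $L_k/(2n)$ from the boundary. Its first and second partial derivatives are $O(n/L_k)$ and $O(n^2/L_k^2)$.

A given coordinate is closer than $L_k/(2n)$ to a wall in at most one of the grids, and fewer than $n$ coordinates are involved. So every point has a $k$-cell with $\varphi_K=1$ at that point. Fix one and call it the point's \emph{main} $k$-cell. For $k=n-1$ we use a single cell, the whole space, with $\varphi_K=1$.

\paragraph{Levels.}
Give each cell an independent uniform \emph{secret} $\omega_K\in[-1,1]$. Only finitely many cells matter, because $y$ is bounded. Define
\[
h_k(y)=\beta L_k\sum_{k\text{-cells }K}\omega_K\varphi_K(y),\qquad
\theta_k(x)=L_k\,h_k(y),\qquad
\mu(x)=\frac18\sum_l\sqrt{L_l^4+x_l^2},
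\]
and put $\zeta_k(y)=y_k-h_k(y)$. Note that $|h_k|\le n\beta L_k$. The following routine estimate is proved in the appendix.

\begin{lemma}\label{lem:valley}
If $c_0$ is small enough, then for all values of the secrets these functions form a valley, $\sgn(x_k-\theta_k(x))=\sgn\zeta_k(y)$, and $\zeta_k$ is $2$-Lipschitz in $\norm\cdot_{(k)}$.
\end{lemma}

\subsection{Each level costs a factor of $r/2$}

We replace the sign oracle by a more generous \emph{informant}. For each $k$ it keeps a list of points called \emph{$k$-probes}, initially empty. Let $\rho_k=10r\Lambda^k$, so that $1\le\rho_k\le L_k/2$ and $\rho_{k+1}=10rL_k$. Given a query with coordinates $y$, the informant does the following for $k=0,1,\dots,n-1$.
\begin{enumerate}
\item If some $k$-probe is within $\rho_k$ of $y$ in $\norm\cdot_{(k)}$, let $a$ be the oldest such probe. Otherwise make $a=y$ a new $k$-probe.
\item If $|\zeta_k(a)|>4\rho_k$, announce $\sgn\zeta_k(a)$ and stop.
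\item Otherwise announce that $a$ is a \emph{hit}. Reveal the secrets of all $k$-cells within $2\rho_k$ of $a$, and continue to the next level.
\end{enumerate}

\begin{lemma}\label{lem:informant}
The informant's reply determines the sign oracle's reply.
\end{lemma}

\begin{proof}
Moving the query within $p+[-2,2]^n$ changes each $x_l$ by at most $2n$, and hence each $y_l$ by at most $1$. So, at every level processed, this whole neighborhood is within $2\rho_k$ of the chosen probe. At a hit, the revealed secrets determine $\zeta_k$ on the neighborhood. At the level where the informant stops, if any, $\zeta_k$ has the announced sign on the whole neighborhood, since it is $2$-Lipschitz. All labels in the neighborhood are therefore known, and Lemma \ref{lem:smooth} applies.
\end{proof}

Consider a fixed point, and condition on all secrets except that of its main $k$-cell. Then $\zeta_k$ at that point is uniform on an interval of length $2\beta L_k$. So the point would be a hit with probability at most
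\begin{equation}\label{eq:hit}
\pi:=\frac{4\rho_k}{\beta L_k}=\frac1{10\,n\,r\,2^r}.
\end{equation}
Fix a deterministic algorithm, and let $N_k$ be the number of $k$-probes created during its run.

\begin{lemma}\label{lem:level}
For $0\le k\le n-2$ we have $\E N_{k+1}\le\frac2r\,\E N_k$.
\end{lemma}

\begin{proof}
Call a $k$-cell $K$ \emph{lucky} if one of the first $r$ $k$-probes created in $K$ is a hit, has $K$ as its main cell, and is created while $\omega_K$ is still unrevealed.

\emph{Few cells are lucky.} Condition on all secrets except $\omega_K$. Until $\omega_K$ is revealed, the interaction depends on it only through the verdicts on $k$-probes inside $K$. Each such verdict is a sign, or else a hit that reveals $\omega_K$.

Let $E_K$ be the event that a $k$-probe is created in $K$ while $\omega_K$ is unrevealed. By the above, $E_K$ does not depend on $\omega_K$. The first $r$ such probes are nodes of a fixed binary tree with fewer than $2^r$ nodes. By \eqref{eq:hit}, $\Pr[K\text{ is lucky}]\le2^r\pi\Pr[E_K]$. At most $nN_k$ of the events $E_K$ occur. So the expected number of lucky cells is at most $n2^r\pi\,\E N_k\le\E N_k/r$.

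\emph{Every $(k+1)$-probe is paid for.} All distances below are in $\norm\cdot_{(k+1)}$. Let $a'$ be a $(k+1)$-probe. We claim that the ball of radius $2rL_k$ around $a'$ contains either $r$ distinct $k$-probes or a lucky cell.

The query that created $a'$ passed level $k$ at a hit $a_1$ within distance $L_k$ of $a'$. Suppose the secret of the main cell of $a_i$ was revealed before $a_i$ was created. Then let $a_{i+1}$ be the older hit that revealed it, which is within $L_k+2\rho_k\le2L_k$ of $a_i$. If this chain reaches $a_r$, the claim holds. Otherwise it ends at some $a_i$ with $i<r$ whose main cell $K$ was unrevealed when $a_i$ was created. The cell $K$ lies inside the ball. Either it contains $r$ $k$-probes, or it is lucky. This proves the claim.

Distinct $(k+1)$-probes are more than $10rL_k$ apart, so these balls are disjoint. Hence $N_{k+1}$ is at most $N_k/r$ plus the number of lucky cells. Take expectations.
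\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem \ref{thm:smooth}, part 1]
\emph{Where the equilibrium lies.} Let $\omega_*$ be the secret of the last level, $X=\beta L_{n-1}^2$ and $x^*=Vp^*$. Then $x^*_{n-1}=X\omega_*$, and $|x^*_k|\le nX/\Lambda^2$ for $k<n-1$. By \eqref{eq:pi} and the description of $V^{-1}$,
\begin{equation}\label{eq:pstar}
\Big|\frac{p^*_j}{\gamma_jX}-\omega_*\Big|\le\frac1{8\Lambda^2}\le\pi.
\end{equation}
So $p^*\in[-R,R]^n$ for $R=2\Gamma X$.

\emph{The condition number.} The numbers $R$, $L_l$, $1/\alpha$, $1/\sigma$ and $\norm{V^{-1}}$ are all at most $(n2^r)^{O(n)}$. On $[-R-2,R+2]^n$ we have $|x_l|\le n(R+2)$. The Hessian of $\mu$ is diagonal, with entries $\frac18L_l^4(L_l^4+x_l^2)^{-3/2}$. So $\mu\circ V$ is $(n2^r)^{-O(n)}$-strongly convex on this box.

Map $[-R,R]^n$ affinely to $[0,1]^n$ and multiply $f$ by a suitable constant. Neither step changes signs. By Lemma \ref{lem:smooth}, the resulting market is $(n2^r)^{C_1n}$-smooth for an absolute constant $C_1$. Take $C\ge2C_1$ and $r=\lfloor\log\kappa/(2C_1n)\rfloor$. Then $r\ge1$ and the market is $\kappa$-smooth.

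\emph{The last level.} Let $b=\min\{r,\lfloor\log(1/(16\epsilon))\rfloor\}\ge1$, and suppose the algorithm makes
\[
T\le\frac b{10}\Big(\frac r2\Big)^{n-1}
\]
queries. Since $N_0\le T$, Lemma \ref{lem:level} and Markov's inequality give $\Pr[N_{n-1}\ge b]\le1/10$.

Now condition on all secrets except $\omega_*$. Until the first hit at the last level, the run is determined by the signs announced at that level. So the probability of a hit among the first $b-1$ probes at that level is at most $2^b\pi$. The runs with fewer than $b$ such probes and no such hit have at most $2^{b-1}$ different outputs.

A correct output is within $2R\epsilon=4\Gamma X\epsilon$ of $p^*$. Apply \eqref{eq:pstar} with $|\gamma_j|=\Gamma$. It shows that any fixed output is correct with probability at most $4\epsilon+\pi$. Altogether, the probability of success is at most
\[
\frac1{10}+2^b\pi+2^{b-1}(4\epsilon+\pi)\le\frac1{10}+\frac1{20}+\frac18+\frac1{40}<\frac12.
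\]

Finally, $r=\Omega(\log\kappa/n)$, and $b=\Omega(\log(1/\epsilon)/n)$ because $\epsilon\ge1/\kappa$. Since $2\le n\le2^{n-1}$, the constants and the extra factor $1/n$ are absorbed into $c^{n-1}$.
\end{proof}

\section{Gross Substitutes with $\widetilde O(n^2)$ Sign Queries}\label{sec:gs}

We use the following exchange property of a gross substitute valuation $v$ \cite{FY03,MS18}. Let $0$ denote a null good, whose addition or removal does nothing. Suppose that $j\in S\setminus T$, or that $j=0$ and $|S|<|T|$. Then there is $l\in(T\setminus S)\cup\{0\}$ with $l\ne j$ and
\begin{equation}\label{eq:exchange}
v(S)+v(T)\le v(S-j+l)+v(T+j-l).
\end{equation}
The null good always has price $0$.

\begin{lemma}\label{lem:cone}
In a unit-supply gross substitute market, any nonzero answer to a sign query $p$ identifies an index $j\in\{0,\dots,n\}$ such that every robust price vector $q$ satisfies
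\[
p_j-q_j<\max_{0\le l\le n}(p_l-q_l).
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the bundles chosen at $p$, and $T_i$ those demanded at $q$. If some good is over-demanded, let $j$ be that good. Then $j\in S_i\setminus T_i$ for some $i$. Otherwise let $j=0$. In that case fewer than $n$ goods are demanded in total, so $|S_i|<|T_i|$ for some $i$. Choose $l$ by \eqref{eq:exchange}. Optimality at $p$ and strict optimality at $q$ give
\[
v_i(S_i-j+l)-v_i(S_i)\le p_l-p_j,\qquad v_i(T_i+j-l)-v_i(T_i)<q_j-q_l.
\]
The left sides have a nonnegative sum, so $p_j-q_j<p_l-q_l$.
\end{proof}

\begin{theorem}\label{thm:gs}
Consider a unit-supply gross substitute market whose robust prices contain a cube of side $w$ inside a known box $[-R,R]^n$. Under any tie-breaking, a deterministic algorithm finds Walrasian prices with at most $n(n+1)\ln(2R/w)+1$ sign queries.
\end{theorem}

If the values are integers of size at most $M$ and the optimal allocation is unique, the hypothesis holds with $R=2M$ and $w=1/(2n)$, by \cite[Lemma 3.3 and Theorem 6.4]{PLW}. The bound is then $O(n^2\log(2nM))$.

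\begin{proof}
Maintain a set $P$ containing the cube, initially $[-R,R]^n$. With $q$ uniform in $P$, query a minimizer of
\[
p\ \mapsto\ \E\max_{0\le l\le n}(p_l-q_l)-\frac1{n+1}\sum_{l=1}^np_l.
\]
This function is convex and tends to infinity with $\norm p$. It is differentiable because ties have measure zero. At a minimizer, each of the $n+1$ indices attains the maximum with probability $1/(n+1)$.

If the answer is the zero vector, then $p$ is Walrasian. Otherwise Lemma \ref{lem:cone} lets us delete a $1/(n+1)$ fraction of $P$ without deleting a robust price. After $T$ nonzero answers we have $w^n\le(2R)^ne^{-T/(n+1)}$, which gives the bound.
\end{proof}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma \ref{lem:valley}]
Every point lies in at most $n$ $k$-cells. So the first partial derivatives of $h_k$ are $O(\beta n^2)$, and the second ones are $O(\beta n^3/L_k)$. For small $c_0$, $h_k$ is therefore $1$-Lipschitz in $\norm\cdot_{(k)}$, and $\zeta_k$ is $2$-Lipschitz.

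If $|x_k|\le L_k^2$, then $x_k-\theta_k(x)=L_k\zeta_k(y)$. Otherwise $|y_k|\ge L_k>|h_k|$, and both quantities have the sign of $x_k$.

We have $|dy_l/dx_l|\le1/L_l$ and $d^2y_l/dx_l^2=O(L_l^{-3})$. Both derivatives vanish unless $l$ belongs to $U=\{l:|x_l|\le2L_l^2\}$. Since $\theta_k$ depends only on coordinates $l>k$, for which $L_l\ge L_k$, the chain rule gives
\[
|\partial_l\theta_k|=O(\beta n^2),\qquad
|\partial_l\partial_{l'}\theta_k|=O\Big(\frac{\beta n^3}{L_lL_{l'}}\Big),
\]
and the second derivative vanishes unless $l,l'\in U$. The first bound, together with $|\partial_l\mu|\le1/8$, gives (V1).

By the second bound and Cauchy--Schwarz, for every vector $z$ and every $\lambda\in[-1,1]^n$,
\[
\Big|\sum_k\lambda_k\,z^\top\nabla^2\theta_k\,z\Big|\le O(\beta n^5)\sum_{l\in U}\frac{z_l^2}{L_l^2}.
\]
On the other hand, $\nabla^2\mu$ is diagonal and positive. For $l\in U$ its entry is
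\[
\frac1{8L_l^2}\Big(1+\frac{x_l^2}{L_l^4}\Big)^{-3/2}\ge\frac1{90L_l^2}.
\]
So (V2) holds when $c_0=\beta n^5$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}, part 2]
Fix all but $k$ prices in $[0,1]$. We show how to find the minimizer of $f$ over the remaining $k$-dimensional cube, within $\ell_\infty$-error $\eta$, using $Q_k(\eta)$ queries. Here $Q_0=0$.

Pick a free coordinate $j$. Let $q(t)$ be the minimizer subject to the additional constraint $p_j=t$. The function $\phi(t)=f(q(t))$ is $1$-strongly convex on $[0,1]$, and $\phi'(t)=\partial_jf(q(t))$ by Danskin's theorem. Let $t^*$ be its minimizer.

To test a value $t$, recursively find $q(t)$ within $\eta/(2n\kappa)$ and query the resulting point. There $\partial_jf$ differs from $\phi'(t)$ by at most $\eta/2$. If it is nonnegative then $t^*\le t+\eta/2$, and otherwise $t^*\ge t-\eta/2$. So $\lceil\log(1/\eta)\rceil$ bisection steps locate $t^*$ within $\eta$.

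Doing this for each free coordinate gives
\[
Q_k(\eta)\le k\,\lceil\log(1/\eta)\rceil\,\Big(Q_{k-1}\big(\tfrac\eta{2n\kappa}\big)+1\Big).
\]
Start from $k=n$ and $\eta=\epsilon$. Every deeper call has $\log(1/\eta)=O(n\log\kappa)$, because $\kappa\ge n$ and $\epsilon\ge1/\kappa$. Hence $Q_n(\epsilon)\le(Cn^2\log\kappa)^{n-1}\log(1/\epsilon)$ for a large enough constant $C$.
\end{proof}

\end{document}
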